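# Optimal ELBO guarantees for stochastic natural gradient variational inference under a Bregman variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent rates for stochastic natural gradient variational inference (NGVI) assume relative strong convexity and a bound $V/N$ on Hendrikx's variance at batch size $N$. After $B$ samples, they bound the Kullback–Leibler divergence from the optimum to the iterate by $\mathcal O(V/B)$, in any dimension. They do not bound the gap in the evidence lower bound (ELBO). We determine the best ELBO gap that any method can guarantee from the same stochastic gradients, in the worst case over minimal steep exponential families of dimension at most $d$. We consider unconstrained problems, with the strong convexity constant normalized to one, $V\ge2$, and failure probability $\delta\le1/16$. Up to a constant factor, a finite guarantee requires exactly $dV\log(1+1/(d\delta))$ samples. Beyond this threshold, the optimal gap has order $dV\log^2(1/\delta)/B$, and it drops to $dV\log(1/\delta)/B$ at budgets of order $dV\log(1/\delta)$. The lower bounds come from data subsampling in discrete conjugate models. The matching methods are not claimed to be computationally efficient, and they may return a limit of members of the family. The latter feature is necessary: NGVI has no finite guarantee under these assumptions, for any schedule or averaging, even on the Bernoulli family.

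## 1 INTRODUCTION

Variational inference (VI) replaces a posterior distribution $\pi$ by the member $q_*$ of a tractable family that maximizes the evidence lower bound (ELBO), or equivalently minimizes $\mathrm{KL}(q,\pi)$ (Blei et al., 2017). For exponential families, a standard solver is stochastic natural gradient descent (Amari, 1998; Hoffman et al., 2013). The resulting algorithm, NGVI, is an instance of stochastic mirror descent (Raskutti and Mukherjee, 2015).

Guarantees for NGVI depend on how gradient noise is measured. Wu and Gardner (2024) use the variance of Hanzely and Richtárik (2021). For conjugate models, they bound the expected ELBO gap of an averaged iterate. Guilmeau, Hendrikx and Forbes (2026), henceforth GHF, use the smaller variance of Hendrikx (2024), and cover the last iterate under several step size and batch size schedules. If this variance is at most $V/N$ at batch size $N$, they obtain $\mathbb E\,\mathrm{KL}(q_*,q_T)=\mathcal O(V/B)$ from $B$ samples.

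This divergence has its arguments in the opposite order to the VI objective. GHF note that their theory does not describe the ELBO, and Hendrikx (2024, Section 3.2) makes a similar remark about function values. One may hope that a finer analysis, another schedule, or averaging would give the same rate for the ELBO.

We show that no method does, and we find the best possible rate. Our contributions are as follows. **(1)** We prove lower bounds on the ELBO gap of every method that accesses the problem through the stochastic gradients. In the worst case over families of dimension $d$, they show a loss of a factor $d$ and a budget below which no finite guarantee exists. **(2)** We match these bounds for unconstrained problems, up to universal constants, jointly in the dimension, the budget, the variance $V\ge2$, and the failure probability $\delta\le1/16$. The main tools are two results on covering a Hellinger ball by a reverse KL ball. **(3)** We show that no finite guarantee is possible in expectation, or for outputs inside the family, or under some inactive constraints. We also show that a stronger variance bound, which GHF use as a sufficient condition, restores a dimension-free rate with high probability.

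Sections 2 and 3 set up the problem, and Section 4 states the rates. Section 5 describes the hard models and their consequences for NGVI. Section 6 discusses earlier work. All proofs are in the Appendix.

## 2 BACKGROUND

**Notation.** Densities are taken with respect to a measure $\nu$ on $\mathcal X$. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\nu$, and $H^2(p,q)\le\mathrm{KL}(p,q)$. For a differentiable function $h$, we write $d_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. The constants $c_1,c_2,c_3$, and those hidden by $\mathcal O$ and $\asymp$, are universal.

**Exponential family.** Let $\mathcal Q$ consist of the densities $q_\theta=\exp(\langle\theta,\Gamma\rangle-A(\theta))$. Its dimension is that of $\theta$. Let $A^*$ be the convex conjugate of $A$, and set
$$\Theta=\operatorname{int}\operatorname{dom}A,\qquad \Omega=\operatorname{dom}A^*,\qquad\Omega^\circ=\operatorname{int}\Omega .$$
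If $\Theta\ne\emptyset$ and $\mathcal Q$ is minimal and steep, then $\theta\mapsto\omega=\nabla A(\theta)=\mathbb E_{q_\theta}\Gamma$ is a bijection from $\Theta$ to $\Omega^\circ$ with inverse $\nabla A^*$, and
$$d_A(\theta,\theta')=d_{A^*}(\omega',\omega)=\mathrm{KL}(q_{\theta'},q_\theta).$$
See Barndorff-Nielsen (2014) or GHF, Proposition 1. We index a density by either parameter.

For $\theta\in\Theta$, define
$$f_\theta(\omega)=A^*(\omega)-\langle\theta,\omega\rangle+A(\theta).$$
This function is nonnegative, convex and lower semicontinuous. Its sublevel sets are compact (Rockafellar, 1970, Corollary 14.2.2). On $\Omega^\circ$ it equals $\mathrm{KL}(q_\omega,q_\theta)$. Its values on the boundary are limits along segments from the interior. For products of categorical families, boundary points are the product distributions with some zero probabilities, and $f_\theta(\omega)=\mathrm{KL}(q_\omega,q_\theta)$ holds there too.

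**Natural gradient variational inference.** Let $f(\omega)=\mathrm{KL}(q_\omega,\pi)$ have minimizer $\omega_*$, with natural parameter $\theta_*$ and density $q_*$. The *ELBO gap* of $\omega$ is $f(\omega)-f(\omega_*)$. Given an estimator $G^N(\omega)$ of $\nabla f(\omega)$ with batch size $N$, an NGVI step of size $\eta$ is
$$\theta_+=\theta-\eta G^N(\omega),\qquad\omega_+=\nabla A(\theta_+).$$

**Definition 1** (Hendrikx, 2024; GHF, Definition 4). The variance at step size $\eta$ and batch size $N$ is
$$\sigma^2_{\eta,N}=\frac1{\eta^2}\sup_{\omega\in\Omega^\circ}\Big\{\mathbb E\,d_{A^*}(\omega,\omega_+)-\eta\big(f(\omega)-f(\omega_*)\big)\Big\}.$$

Suppose that $f$ is $m$-strongly convex relative to $A^*$, meaning $d_f\ge m\,d_{A^*}$, and that $\sigma^2_{\eta,N}\le V/N$ for all $N$ and all $\eta\le1/m$. GHF (Proposition 5) prove that the steps $\eta_t=2/(m(t+2))$ give
$$\mathbb E\,\mathrm{KL}(q_*,q_{\omega_{T+1}})\le\frac{4V}{m^2(T+1)(T+2)}\sum_{t=0}^T\frac1{N_t}.\tag{1}$$
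For constant batch sizes with total $B$, the right-hand side is at most $4V/(m^2B)$.

## 3 THE ELBO GAP UNDER A SAMPLE BUDGET

### 3.1 Assumptions

We use the hypotheses of (1), without a constraint set.

- **(A1)** $\mathcal Q$ is minimal and steep, $\Theta\neq\emptyset$, and the dimension is at most $d$.
- **(A2)** On $\Omega^\circ$, $f$ is differentiable and $m$-strongly convex relative to $A^*$, with minimizer $\omega_*\in\Omega^\circ$.
- **(A3)** $G^N(\omega)$ is unbiased, and $\theta_+\in\Theta$ almost surely for $\eta\in(0,1/m]$.
- **(A4)** $\sigma^2_{\eta,N}\le V/N$ for all $\eta\in(0,1/m]$ and all $N\ge1$.

These assumptions determine the form of the objective.

**Proposition 1.** *Under (A1)–(A4), $f=f(\omega_*)+mf_{\theta_*}$ on $\Omega^\circ$. Moreover, for all $\omega\in\Omega^\circ$ and all $N$,*
$$\mathbb E\,d_A\big(\theta-G^N(\omega)/m,\ \theta_*\big)\le\frac V{m^2N}.\tag{2}$$

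Dividing $f$ and $G^N$ by $m$ replaces $(m,V)$ by $(1,V/m^2)$. We therefore take $m=1$ from now on. The ELBO gap is then $f_{\theta_*}$, which we use on all of $\Omega$, and
$$g^N(\omega):=\theta-G^N(\omega)\in\Theta$$
has mean $\theta_*$. We call a problem *admissible* if it satisfies (A2)–(A4) with $m=1$.

### 3.2 Methods and guarantees

A *method with budget $B\in\mathbb N$* knows $\mathcal Q$, $V$, $B$ and the failure probability $\delta$, and may randomize. It adaptively chooses pairs $(\omega_t,N_t)$ with $\sum_tN_t\le B$, and receives a fresh draw of $g^{N_t}(\omega_t)$ for each. It then returns some $\hat\omega\in\Omega$. This covers NGVI with arbitrary schedules, projections, averaging and post-processing.

**Definition 2.** A method *guarantees $r$* on $\mathcal Q$ if $\mathbb P(f_{\theta_*}(\hat\omega)>r)\le\delta$ for every admissible problem on $\mathcal Q$. Let $R(\mathcal Q)$ be the infimum of the values that some method with budget $B$ guarantees, with $\inf\emptyset=\infty$. The *minimax gap* $R=R(d,V,B,\delta)$ is the supremum of $R(\mathcal Q)$ over the families that satisfy (A1).

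## 4 OPTIMAL RATES FOR THE ELBO GAP

Throughout, $d\ge1$, $V\ge2$ and $\delta\in(0,1/16]$. We write
$$L=\log\frac1\delta,\qquad B_0=dV\log\Big(1+\frac1{d\delta}\Big).$$
The threshold $B_0$ increases with $d$ and satisfies $VL\le B_0\le V/\delta$.

**Lower bounds.** The hard problems are conjugate models on products of categorical families, with the usual data subsampling estimator. They are described in Section 5.1.

**Proposition 2.**

1. *If $B\le B_0/32$, then $R=\infty$.*
2. *If $B\ge VL$, then $R\ge dVL/(40B)$.*
3. *If $VL\le B\le dVL/8$, then $R\ge dVL^2/(64B)$.*

**Upper bounds.** No other family or estimator is harder, up to constants.

**Proposition 3.** *There are universal constants $c_1,c_2\ge1$ such that:*

1. *If $B\ge c_1B_0$, then $R\le c_2\,dVL^2/B$.*
2. *If $B\ge c_1dVL$, then $R\le c_2\,dVL/B$.*

Together, these results determine $R$ outside constant-factor windows around the two transitions.

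**Corollary 1.** *The minimax gap satisfies*
$$
\begin{array}{ll}
R=\infty & \text{if } B\le B_0/32,\\[4pt]
R\asymp dV\log^2(1/\delta)/B\qquad & \text{if } c_1B_0\le B\le dVL/8,\\[4pt]
R\asymp dV\log(1/\delta)/B & \text{if } B\ge c_1dVL.
\end{array}
$$

The middle range is nonempty for large $d$. At a fixed confidence level, the optimal gap has order $dV/B$ for every $d$ and every $B\ge c_1V/\delta$. Passing from the divergence in (1) to the ELBO thus costs exactly a factor of order $d$ in the worst case.

### 4.1 From Hellinger distance to the ELBO gap

Inequality (2) locates $q_*$ in a small Hellinger ball. We then need one point whose gap is small for all candidates in that ball. The center of the ball may fail, since a candidate can assign almost no mass to a region where the center has some. The next result finds a suitable point when the ball is small enough.

**Proposition 4.** *Assume (A1). Let $S\subset\Theta$ be nonempty, with $H(q_\theta,q_{\theta'})\le\Delta$ for all $\theta,\theta'\in S$. If $d\Delta^2<1$, there is $\hat\omega\in\Omega$ such that*
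$$\sup_{\theta\in S}f_\theta(\hat\omega)\le-\log(1-d\Delta^2).$$

For larger balls, the regions that the candidates exclude can cover $\mathcal X$, and then no single point works. A random point can still work for each candidate with high probability.

**Proposition 5.** *Assume (A1). Let $\theta_0\in\Theta$, $\rho>0$ and $\delta'\in(0,1/2]$, and write $h_\theta=H^2(q_\theta,q_{\theta_0})$. There is a random $\hat\omega\in\Omega$ such that every $\theta\in\Theta$ with $h_\theta\le\rho^2$ satisfies*
$$\mathbb P\Big(f_\theta(\hat\omega)>c_3(1+d\rho^2)\log\frac2{\delta'}\Big)\le\delta'+224\,h_\theta\,\mathbf 1\Big\{h_\theta>\frac1{100d}\Big\}.$$

Neither result assumes a bound on $\Gamma$, on the parameters, or on likelihood ratios.

### 4.2 A sufficient condition for a dimension-free rate

Let $\bar\omega_+$ be the result of a step with the exact gradient. In their examples, GHF bound $\sigma^2_{\eta,N}$ through the quantity in the following condition, which implies (A4) for the objective $f_{\theta_*}$ (GHF, Proposition 3).

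- **(A4′)** $\mathbb E\,d_{A^*}(\bar\omega_+,\omega_+)\le\eta^2V/N$ for all $\omega\in\Omega^\circ$, $\eta\in(0,1]$ and $N\ge1$.

**Proposition 6.** *Assume (A1) and $B\ge c_1VL$. There is a method with budget $B$ and output in $\Omega^\circ$ whose gap is at most $c_2VL/B$, with probability at least $1-\delta$, on every admissible problem that satisfies (A4′).*

The method makes two robust NGVI steps, of sizes $1$ and $1/2$. Hence the dimension factor in Corollary 1 is the price of weakening (A4′) to (A4).

## 5 ILLUSTRATIONS

### 5.1 Data subsampling with rare informative observations

Let $\mathcal Q$ be a finite product of categorical families, and let $p_0=q_{\theta_0}\in\mathcal Q$ be the prior. Let $Z$ be the event that a given coordinate takes a given value, and assume $a:=p_0(Z)\le1/2$. There is a vector $v$ such that $\langle v,\Gamma\rangle-\mathbf 1_Z$ is constant.

Take $M=\lceil V/(4a)\rceil+1$ observations. One has likelihood proportional to $\exp(-K\mathbf 1_Z(x))$, where $K\ge0$. The others have likelihoods that do not depend on $x$. The posterior belongs to $\mathcal Q$ and has parameter $\theta_*=\theta_0-Kv$. Uniform subsampling with replacement, as in GHF (Section 5.2), gives
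$$g^N=\theta_0-KUv,\qquad U\sim\frac MN\,\mathrm{Bin}(N,1/M).\tag{3}$$

The data set can be made arbitrarily large, with each observation only weakly informative. Indeed, take $jM$ observations, of which $j$ have log-likelihood $-(K/j)\mathbf 1_Z$ up to a constant. The posterior and the law of (3) are unchanged.

Write $\mathbb P_K$ for probabilities in this problem, and $\hat q$ for the output distribution. When $K=0$, the estimator always equals $\theta_0$, so $\mathbb P_0$ does not depend on $Z$.

**Proposition 7.** *The problem above is admissible for every $K\ge0$. For every method with budget $B$ and every $r\ge0$,*
$$\mathbb P_K\big(f_{\theta_*}(\hat\omega)>r\big)\ \ge\ e^{-4aB/V}\ \mathbb P_0\big(K\hat q(Z)>r+2a\big).\tag{4}$$

The variance bound does not depend on $K$, whereas the penalty for keeping mass on $Z$ grows linearly in $K$. A method that has seen no informative observation must therefore remove mass from most events that could be $Z$.

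### 5.2 Consequences for NGVI

**Proposition 8.** *Fix any budget $B\ge1$ and any $r\ge0$.*

1. *On the Bernoulli family, consider a method whose output lies in $\Omega^\circ$ almost surely. Its gap exceeds $r$ with probability at least $0.9$ on some admissible problem.*
2. *On the Bernoulli family, every method has expected gap larger than $r$ on some admissible problem.*
3. *For the categorical family on three points, there is a closed half-plane $C$, depending only on $B$ and $V$, with the following property. Every method with output in $C$ has gap larger than $r$, with probability at least $0.45$, on some admissible problem with $\omega_*\in\operatorname{int}C$.*

Part 1 covers NGVI under any schedule, and any average of its iterates in either parametrization. On the same problems, (1) remains valid. Part 3 shows that a projection can destroy the ELBO guarantee even when the constraint is inactive at the optimum.

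## 6 RELATED WORK

The closest ELBO guarantee is that of Wu and Gardner (2024, Theorem 1). For conjugate models, they obtain a dimension-free bound in expectation under the symmetrized variance of Hanzely and Richtárik (2021). Sun et al. (2025) use that variance for non-conjugate models with mean-field Gaussian families. Hendrikx (2024) shows that his variance is smaller, and GHF derive their rates from it. Proposition 8 shows that the bound of Wu and Gardner cannot be extended to the smaller variance by any method. Corollary 1 gives the optimal replacement. We are not aware of earlier minimax rates for the objective under Definition 1.

Classical comparisons between Hellinger distance and KL divergence require control of likelihood ratios (Wong and Shen, 1995). Mourtada (2025) and van der Hoeven et al. (2025) study high-probability estimation of a discrete distribution from its samples in forward KL divergence. There the danger is to assign too little mass to a point. Here it is to assign too much, and the observations are stochastic gradients.

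Our proofs use several known tools. The quantity maximized in the proof of Proposition 4 is the multivariate Chernoff divergence of Mishra et al. (2023). For the relation between Chernoff information and enclosing Bregman balls, see Nielsen (2022). Proposition 5 uses the volumetric spanners of Hazan and Karnin (2016), with the determinant argument of Bhaskara et al. (2023), and the $\varepsilon$-nets of Haussler and Welzl (1987). Its last sampling step follows the common-neighborhood argument of Alon and Frankl, as developed by Hunter et al. (2024) in their work on set systems and low-rank matrices. Confidence is boosted by the selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

## 7 CONCLUSION

We have determined how far the rate (1) can be transferred to the ELBO under its own assumptions, in the unconstrained case. The transfer costs a factor of the dimension in the worst case. It also requires a minimal budget, a guarantee in probability, and outputs that may lie on the boundary of the family.

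The hard families are discrete, and we claim no such loss for Gaussian families. Our upper bounds count samples only. Whether the points in Propositions 4 and 5 can be computed efficiently for useful classes of families remains open.

## References

Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Computation*, 10.

Barndorff-Nielsen, O. (2014). *Information and Exponential Families in Statistical Theory*. Wiley.

Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

Blei, D., Kucukelbir, A., and McAuliffe, J. (2017). Variational inference: a review for statisticians. *JASA*, 112.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.

Guilmeau, T., Hendrikx, H., and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. *AISTATS*. arXiv:2604.00683.

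Hanzely, F. and Richtárik, P. (2021). Fastest rates for stochastic mirror descent methods. *Computational Optimization and Applications*, 79.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 17.

Hendrikx, H. (2024). Investigating variance definitions for stochastic mirror descent with relative smoothness. arXiv:2404.12213.

Hoffman, M., Blei, D., Wang, C., and Paisley, J. (2013). Stochastic variational inference. *JMLR*, 14.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*, 17.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. (2024). Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

Mishra, H., Nussbaum, M., and Wilde, M. (2023). On the optimal error exponents for classical and quantum antidistinguishability. arXiv:2309.03723.

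Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nielsen, F. (2022). Revisiting Chernoff information with likelihood ratio exponential families. arXiv:2207.03745.

Raskutti, G. and Mukherjee, S. (2015). The information geometry of mirror descent. *IEEE Transactions on Information Theory*, 61.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sun, F., Fatkhullin, I., and He, N. (2025). Natural gradient VI: guarantees for non-conjugate models. *NeurIPS*. arXiv:2510.19163.

van der Hoeven, D., Olkhovskaia, J., and van Erven, T. (2025). Nearly minimax discrete distribution estimation in Kullback–Leibler divergence with high probability. arXiv:2507.17316.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23.

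Wu, K. and Gardner, J. (2024). Understanding stochastic natural gradient variational inference. *ICML*. arXiv:2406.01870.

---

## A PROOFS OF SECTION 3

### A.1 Proof of Proposition 1

The three-point identity gives
$$d_{A^*}(\omega_*,\omega_+)=d_{A^*}(\omega_*,\omega)+d_{A^*}(\omega,\omega_+)+\eta\langle G^N(\omega),\omega_*-\omega\rangle .$$
By (A2) and (A3), the last term has expectation at most $\eta\big(f(\omega_*)-f(\omega)-m\,d_{A^*}(\omega_*,\omega)\big)$. Combining this with (A4) yields the one-step inequality of Hendrikx (2024):
$$\mathbb E\,d_{A^*}(\omega_*,\omega_+)\le(1-m\eta)\,d_{A^*}(\omega_*,\omega)+\eta^2V/N .$$
At $\eta=1/m$, this is (2).

The function $d_A(\cdot,\theta_*)$ is convex. Jensen's inequality gives $d_A(\theta-\nabla f(\omega)/m,\theta_*)\le V/(m^2N)$ for every $N$, so this divergence is zero. Hence $\nabla f(\omega)=m(\theta-\theta_*)=m\nabla f_{\theta_*}(\omega)$ on the convex set $\Omega^\circ$. Since $f_{\theta_*}(\omega_*)=0$, the claim follows. ∎

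## B PROOFS OF SECTION 4

### B.1 Proof of Proposition 2

We use Proposition 7, which is proved independently in Appendix C.1. Suppose that a method guarantees $r<\infty$. Letting $K\to\infty$ in (4) gives
$$\mathbb P_0(\hat q(Z)>0)\le\delta\,e^{4aB/V}.\tag{5}$$

*Part 1.* Let $n=\min\{d+1,\lfloor1/(4\delta)\rfloor\}\ge2$. Take the categorical family on $n$ points with the uniform prior. The output gives positive mass to at least one point. Summing (5) over the points gives $1\le n\delta e^{4B/(nV)}$, that is,
$$B\ge\frac{nV}4\log y,\qquad y:=\frac1{n\delta}\ge4.$$
If $n=d+1$, then $1+1/(d\delta)\le1+2y\le y^2$, so $B\ge B_0/8$. Otherwise $n\ge1/(8\delta)$ and $\log y>1$, so $B>V/(32\delta)\ge B_0/32$. Both cases contradict $B\le B_0/32$.

For the other two parts, set $\varepsilon=VL/B\le1$. If $a\le\varepsilon/8$, then $\delta e^{4aB/V}\le\sqrt\delta\le1/4$.

*Part 2.* Take $d$ independent Bernoulli coordinates, each with prior mean $a=\varepsilon/8$. We may assume $r\le da$, since otherwise the bound holds. Let $\hat q_i$ be the output mean of coordinate $i$. Applying (4) with $Z=\{x_i=1\}$ and $K=4(d+2)$ gives
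$$\mathbb P_0(\hat q_i>a/4)\le1/4 .$$
By Markov's inequality, with $\mathbb P_0$-probability at least $1/2$, at least $d/2$ coordinates have $\hat q_i\le a/4$. Each of them contributes at least
$$\hat q_i\log(\hat q_i/a)-\hat q_i+a\ \ge\ \frac{3-\log4}4\,a\ \ge\ \frac{2a}5$$
to $\mathrm{KL}(\hat q,p_0)$, which is the gap when $K=0$. Since $\delta<1/2$, we get $r\ge da/5=d\varepsilon/40$.

*Part 3.* Here $d\varepsilon\ge8$. Take $k=\lfloor d\varepsilon/8\rfloor\ge d\varepsilon/16$ independent categorical coordinates, each with a uniform prior on $n=\lceil8/\varepsilon\rceil$ points. The dimension is $k(n-1)\le d$.

Let $s_i$ be the fraction of the values of coordinate $i$ that have positive mass under $\hat q$. By (5), $\mathbb E_0s_i\le\sqrt\delta$. With probability at least $1/2$, the average of the $s_i$ is therefore at most $2\sqrt\delta$. On this event,
$$\mathrm{KL}(\hat q,p_0)\ge\sum_{i=1}^k\log\frac1{s_i}\ge k\log\frac1{2\sqrt\delta}\ge\frac{kL}4 .$$
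Thus $r\ge d\varepsilon L/64$. ∎

### B.2 Proof of Proposition 4

Let $r=-\log(1-d\Delta^2)$. The sets $\{f_\theta\le r\}$, $\theta\in S$, are compact and convex. By Helly's theorem, it suffices to find a common point for any $d+1$ of them, with parameters $\theta_1,\dots,\theta_{d+1}$.

For probability weights $w$, set $\theta_w=\sum_iw_i\theta_i\in\Theta$ and
$$J(w)=\sum_iw_iA(\theta_i)-A(\theta_w)=-\log\int\prod_iq_{\theta_i}^{w_i}\,d\nu .$$
Let $w$ maximize $J$. The derivative of $J$ at $w$ towards vertex $j$ of the simplex equals $d_A(\theta_j,\theta_w)-J(w)$, and it is nonpositive. Therefore $f_{\theta_j}(\nabla A(\theta_w))\le J(w)$ for every $j$. It remains to show that $J(w)\le r$.

For positive numbers $y_i$, put $\bar y=\sum_iw_iy_i$ and $s=\max_j|y_j-\bar y|$. Then
$$\prod_iy_i^{2w_i}\ge\bar y^2-s^2 .$$
This is immediate if $s=0$ or $s\ge\bar y$. Otherwise, bound the logarithm from below by its chord on $[\bar y-s,\bar y+s]$ and average with weights $w$. It follows that
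$$\sum_iw_iy_i^2-\prod_iy_i^{2w_i}\le\sum_iw_i(y_i-\bar y)^2+s^2=\max_j\sum_iw_i(y_i-y_j)^2\le\sum_iw_i\sum_{j\ne i}(y_i-y_j)^2 .$$
Take $y_i=\sqrt{q_{\theta_i}(x)}$ and integrate. We obtain $1-e^{-J(w)}\le d\Delta^2$, as required. ∎

### B.3 Proof of Proposition 5

We use two known facts. The first is essentially Lemma 3.4 of Bhaskara et al. (2023).

**Lemma 1.** *Let $F$ be a finite nonempty set of vectors spanning a space of dimension $D_0\le d+1$, and let $D=2d+1$. There are $v_1,\dots,v_D\in F$, possibly repeated, such that every $v\in F$ can be written as $\sum_i\lambda_iv_i$ with $\sum_i\lambda_i^2\le1$.*

*Proof.* The case $D_0=0$ is trivial. Otherwise identify the span with $\mathbb R^{D_0}$, and choose the $v_i$ to maximize $\det W$, where $W=\sum_iv_iv_i^\top$. For $v\in F$, let $\tau=v^\top W^{-1}v$.

Delete each of the $D+1$ terms of $W+vv^\top$ in turn. By the matrix determinant lemma, the resulting determinants sum to $(D+1-D_0)(1+\tau)\det W$. Each is at most $\det W$, so $\tau\le D_0/(D+1-D_0)\le1$. The coefficients $\lambda_i=v_i^\top W^{-1}v$ represent $v$ and have squared norm $\tau$. ∎

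The second is the $\varepsilon$-net theorem for half-spaces, whose VC dimension in $\mathbb R^k$ is $k+1$ (Blumer et al., 1989, Appendix A2).

**Lemma 2.** *Let $\alpha\in(0,1)$. Draw $n\ge\max\{k+1,8/\alpha\}$ independent points from a finitely supported distribution on $\mathbb R^k$. The probability that some half-space of mass greater than $\alpha$ contains none of them is at most*
$$2\Big(\frac{2en}{k+1}\Big)^{k+1}2^{-\alpha n/2}.$$

We now prove the proposition. Write
$$q_0=q_{\theta_0},\qquad \ell=\log\frac2{\delta'},\qquad r=c_3(1+d\rho^2)\ell,\qquad\mathcal K=\{f_{\theta_0}\le r\},$$
and let $p_\theta$ be the claimed bound on the failure probability for $\theta$.

*Step 1: reduction to a prior.* It suffices to prove the following claim.

> Let $S$ be a finite subset of $\{\theta:h_\theta\le\rho^2\}$ that contains $\theta_0$, and let $\Pi$ be a probability distribution on $S$. Then some $\omega\in\mathcal K$ satisfies $\Pi\{\theta:f_\theta(\omega)>r\}\le\sum_\theta\Pi(\theta)p_\theta$.

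Indeed, the vector $(\mathbf 1\{f_\theta(\omega)>r\}-p_\theta)_{\theta\in S}$ takes finitely many values as $\omega$ ranges over $\mathcal K$. The claim and von Neumann's minimax theorem give a probability measure $P$ on $\mathcal K$ with $P(f_\theta>r)\le p_\theta$ for all $\theta\in S$. Each such condition on $P$ is weakly closed, since $\{f_\theta>r\}$ is open. The probability measures on the compact set $\mathcal K$ form a weakly compact set. Hence one $P$ satisfies the conditions for the entire ball.

Fix $S$ and $\Pi$, and define
$$S_0=\Big\{\theta\in S:h_\theta\le\frac1{100d}\Big\},\qquad\beta=7\rho^2,\qquad b=7\sum_{\theta\in S\setminus S_0}\Pi(\theta)h_\theta\le\beta .$$
The allowed failure mass is $\alpha:=\sum_\theta\Pi(\theta)p_\theta=\delta'+32b$. If $\alpha\ge1$, take $\omega=\nabla A(\theta_0)$. Assume from now on that $\alpha<1$. We will condition $q_0$ on a set constructed in three steps.

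*Step 2: typical points.* Let $Y_\theta=\log(q_0/q_\theta)$ and $t(y)=\min\{y^2,1\}$. Since $t(y)\le7(1-e^{-y/2})^2$ for all real $y$, we have
$$\mathbb E_{q_0}t(Y_\theta)\le7h_\theta .$$
The functions $Y_\theta$ are affine in $\Gamma$, so they span a space of dimension at most $d+1$. Apply Lemma 1 to $\{Y_\theta:\theta\in S\}$ to obtain $Y_1,\dots,Y_D$. For each $\theta\in S$, fix a representation
$$Y_\theta=\sum_i\lambda_{\theta,i}Y_i,\qquad\|\lambda_\theta\|_2\le1 .$$
Apply the lemma also to $\{Y_\theta:\theta\in S_0\}$ to obtain $Y_1^0,\dots,Y_D^0$.

Let $\mathcal X_1$ be the set on which
$$\sum_it(Y_i^0)<1,\qquad\sum_it(Y_i)\le4D\beta,\qquad\sum_{\theta\in S\setminus S_0}\Pi(\theta)\,t(Y_\theta)\le4b .$$
Since $D\le3d$, Markov's inequality bounds the three failure probabilities by $0.21$, $1/4$ and $1/4$. Thus $q_0(\mathcal X_1)\ge1/4$.

The first condition and the Cauchy–Schwarz inequality give $|Y_\theta|\le1$ on $\mathcal X_1$ for all $\theta\in S_0$. With the third condition, this gives
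$$\Pi\{\theta:Y_\theta(x)>1\}\le4b\qquad\text{for all }x\in\mathcal X_1.\tag{6}$$

*Step 3: reducing the dimension.* For $x\in\mathcal X_1$, the set $I(x)=\{i:|Y_i(x)|>1\}$ has at most $s=\lfloor4D\beta\rfloor$ elements. Let $k=\min\{D,\,s+\lceil\alpha D\rceil\}$.

A uniformly random $k$-element subset of $\{1,\dots,D\}$ contains $I(x)$ with probability at least $\alpha^s$. This is clear if $k=D$, and otherwise the probability is at least $((k-s)/D)^s$. By averaging, there is a fixed $k$-element set $I$ such that
$$\mathcal X_2=\{x\in\mathcal X_1:I(x)\subset I\}\quad\text{satisfies}\quad q_0(\mathcal X_2)\ge\alpha^s/4 .$$
On $\mathcal X_2$ we have $\sum_{i\notin I}Y_i^2\le4D\beta$. Hence, for every $\theta\in S$,
$$\Big|Y_\theta-\sum_{i\in I}\lambda_{\theta,i}Y_i\Big|\le\kappa:=2\sqrt{D\beta}\qquad\text{on }\mathcal X_2.\tag{7}$$

*Step 4: sampling candidates.* Draw $\theta_1,\dots,\theta_n$ independently from $\Pi$, with $n=(k+1)\lceil60\ell/\alpha\rceil$. Set
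$$\mathcal X_3=\{x\in\mathcal X_2:Y_{\theta_j}(x)\le1\text{ for all }1\le j\le n\}.$$
By (6) and $b<1/32$,
$$\mathbb E\,q_0(\mathcal X_3)\ge q_0(\mathcal X_2)(1-4b)^n\ge q_0(\mathcal X_2)\,e^{-5bn}.$$

Apply Lemma 2 to the vectors $(\lambda_{\theta_j,i})_{i\in I}\in\mathbb R^k$. Its failure probability is at most $e^{-5bn}/2$. To check this, note that $b\le\alpha/32$ gives
$$\frac{\alpha n}2\log2-5bn\ge\frac{\alpha n}6\ge10(k+1)\ell,$$
while $n/(k+1)\le61\ell/\delta'$, $k\ge1$ and $\ell\ge\log4$ give
$$4^{1/(k+1)}\,\frac{2en}{k+1}\le332\,\ell e^\ell\le e^{10\ell}.$$

Failing samples thus contribute at most $q_0(\mathcal X_2)e^{-5bn}/2$ to $\mathbb E\,q_0(\mathcal X_3)$. We can therefore fix a sample that meets every half-space of mass greater than $\alpha$ and satisfies
$$q_0(\mathcal X_3)\ge\alpha^se^{-5bn}/8 .$$
Since $(k+1)b/\alpha\le(s+2)/32+Db\le2D\beta+1$, we obtain
$$-\log q_0(\mathcal X_3)\le\log8+4D\beta\ell+305\,\ell\,(2D\beta+1).\tag{8}$$

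*Step 5: the output.* Let $q$ be $q_0$ conditioned on $\mathcal X_3$, and set $\omega=\mathbb E_q\Gamma$. For every $\vartheta\in\operatorname{dom}A$, Jensen's inequality gives
$$e^{A(\vartheta)-A(\theta_0)}=\mathbb E_{q_0}e^{\langle\vartheta-\theta_0,\Gamma\rangle}\ge q_0(\mathcal X_3)\,e^{\langle\vartheta-\theta_0,\omega\rangle}.$$
Taking logarithms and a supremum over $\vartheta$ shows that $f_{\theta_0}(\omega)\le-\log q_0(\mathcal X_3)$.

By (7), every sampled candidate satisfies
$$\sum_{i\in I}\lambda_{\theta,i}\,\mathbb E_qY_i\le1+\kappa .$$
This is a linear inequality in $(\lambda_{\theta,i})_{i\in I}$. By the choice of the sample, the candidates that violate it have $\Pi$-mass at most $\alpha$. For all the others, (7) gives
$$f_\theta(\omega)=f_{\theta_0}(\omega)+\mathbb E_qY_\theta\le-\log q_0(\mathcal X_3)+1+2\kappa .$$
By (8) and $D\beta\le21d\rho^2$, the right-hand side is at most $r$ for a universal $c_3$. This also shows that $\omega\in\mathcal K$, and proves the claim. ∎

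### B.4 Proof of Proposition 3

We first recall the standard robust selection rule.

**Lemma 3.** *Let $t_1,\dots,t_k$ be independent random points in a metric space, with $\mathbb E\operatorname{dist}(t_i,t_*)^2\le v$. For each $i$, consider the smallest closed ball centered at $t_i$ that contains more than $k/2$ of the points. Let $\hat t$ be a center of minimal radius. Then, for all $u>0$,*
$$\mathbb P\big(\operatorname{dist}(\hat t,t_*)^2>u\big)\le(36v/u)^{k/2}.$$

*Proof.* We may assume $u>36v$. Call a point good if it is within $\sqrt u/3$ of $t_*$. If more than half of the points are good, the selected ball has radius at most $2\sqrt u/3$ and contains a good point. Then $\operatorname{dist}(\hat t,t_*)\le\sqrt u$. By Markov's inequality and a union bound, at least half of the points are bad with probability at most $2^k(9v/u)^{k/2}$. ∎

**Lemma 4.** *For an integer $k$ with $4\le k\le B/2$, let $u_k=576e^2kV/B$. With at most $B/2$ samples, one can compute a parameter $\hat\theta_k\in\Theta$ with rational coordinates such that $h_k=H^2(q_{\hat\theta_k},q_*)$ satisfies*
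$$\mathbb P(h_k>u_k)\le e^{-k},\qquad\mathbb E\big[h_k\mathbf 1\{h_k>u_k\}\big]\le2u_ke^{-k}.$$

*Proof.* Make $k$ queries at a fixed point, with $N=\lfloor B/(2k)\rfloor\ge B/(4k)$. By (2), each answer $g$ satisfies $\mathbb E\,H^2(q_g,q_*)\le V/N$. The map $\theta\mapsto q_\theta$ is Hellinger-continuous on $\Theta$, so we can round each answer to a rational parameter within Hellinger distance $\sqrt{V/N}$.

Lemma 3, with $v=4V/N\le16kV/B$, gives $\mathbb P(h_k>u)\le e^{-k}(u_k/u)^{k/2}$. The first bound is the case $u=u_k$. The second follows by integrating this tail and using $k\ge4$. ∎

The rounding makes the choices below measurable, since they depend on countably many possible parameters. From now on, set $k=\lceil L\rceil+2$. Then $4\le k\le3L$, $e^{-k}\le\delta/4$ and $u_k=\mathcal O(VL/B)$. In both parts $B\ge c_1VL$, so $k\le B/2$ for large $c_1$.

*Part 2.* Compute $\hat\theta_k$. Apply Proposition 4 to the Hellinger ball of radius $\sqrt{u_k}$ around it, with $\Delta^2=4u_k$. For large $c_1$, we have $4du_k\le1/2$. The ball contains $\theta_*$ with probability at least $1-\delta$. On that event, the gap is at most
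$$-\log(1-4du_k)\le8du_k=\mathcal O(dVL/B).$$

*Part 1.* By Part 2, we may assume $B<c_1dVL$. Let $x=1/(d\delta)$ and $j=\max\{4,\lceil\log x\rceil\}\le k$. Compute $\hat\theta_j$ and $\hat\theta_k$, with half of the budget each. We claim that, for large $c_1$,
$$\mathbb E\Big[h_j\mathbf 1\Big\{h_j>\frac1{100d}\Big\}\Big]\le\frac\delta{448}.\tag{9}$$

If $x\le e^4$, then $j=4$ and $\log(1+x)\ge x/14$. Hence $B\ge c_1V/(14\delta)$, and $\mathbb Eh_j\le2u_4=\mathcal O(\delta/c_1)$.

If $x>e^4$, then $j\le2\log x$ and $B\ge c_1dV\log x$. Hence $u_j=\mathcal O(1/(c_1d))$, which is at most $1/(100d)$ for large $c_1$. The left-hand side of (9) is then at most $2u_je^{-j}\le2u_jd\delta=\mathcal O(\delta/c_1)$. This proves (9).

Set $\theta_0=\hat\theta_j$ if $H(q_{\hat\theta_j},q_{\hat\theta_k})\le2\sqrt{u_k}$, and $\theta_0=\hat\theta_k$ otherwise. On the event $h_k\le u_k$,
$$H^2(q_{\theta_0},q_*)\le\min\{9u_k,\,h_j\}.$$
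In the first case this is the triangle inequality. In the second case, the triangle inequality gives $h_j>u_k\ge h_k$.

Return the random point of Proposition 5 with $\rho^2=9u_k$ and $\delta'=\delta/4$. By (9), its gap exceeds $c_3(1+9du_k)\log(8/\delta)$ with probability at most
$$\frac\delta4+\frac\delta4+224\cdot\frac\delta{448}=\delta .$$
Since $1<c_1dVL/B$, this bound on the gap is $\mathcal O(dVL^2/B)$. ∎

### B.5 Proof of Proposition 6

Take $k$ as above and write $u=u_k$. For large $c_1$, we have $u\le1/4$. Use half of the budget to compute $\theta=\hat\theta_k$. Write $q=q_\theta$ and $\|z\|_\theta^2=\langle z,\nabla^2A(\theta)z\rangle$.

Condition on $\theta$, and let $g^N$ be an answer at $\nabla A(\theta)$. The divergence in (A4′) equals
$$d_A\big(\theta+\eta(g^N-\theta),\ \theta+\eta(\theta_*-\theta)\big).$$
Divide by $\eta^2$ and let $\eta\to0$. Fatou's lemma gives $\mathbb E\|g^N-\theta_*\|_\theta^2\le2V/N$. Together with (2),
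$$\mathbb E\big[H^2(q_{g^N},q_*)+\|g^N-\theta_*\|_\theta^2\big]\le3V/N .$$
Make $k$ such queries with $N=\lfloor B/(2k)\rfloor$. Select one answer $g$ by Lemma 3, in the metric $(H^2+\|\cdot\|_\theta^2)^{1/2}$. With probability at least $1-\delta$,
$$H^2(q,q_*)\le u,\qquad H^2(q_g,q_*)+\|g-\theta_*\|_\theta^2\le u.\tag{10}$$

Return the distribution $p$ with natural parameter $(\theta+g)/2$. Write
$$p=\frac{\sqrt{q\,q_g}}{\Lambda},\qquad p'=\frac{\sqrt{q\,q_*}}{\Lambda'},\qquad\zeta=\log\frac{q_g}{q_*},$$
where $\Lambda$ and $\Lambda'$ are normalizing constants. On the event (10), we have $\Lambda\ge1-2u$, $\Lambda'\ge1-u/2$ and $\operatorname{Var}_q\zeta=\|g-\theta_*\|_\theta^2\le u$.

First, $\mathrm{KL}(p,q)+\mathrm{KL}(p,q_g)=-2\log\Lambda$, so
$$\mathrm{KL}(p,q_*)=\mathrm{KL}(p,q_g)+\mathbb E_p\zeta\le-2\log\Lambda+\mathbb E_p\zeta .$$
Second, $\mathbb E_{p'}e^{\zeta/2}=\Lambda/\Lambda'$, so Jensen's inequality gives $\mathbb E_{p'}\zeta\le2\log(\Lambda/\Lambda')$.

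Third, $\int p^2/q\,d\nu=\Lambda^{-2}$, so the Cauchy–Schwarz inequality gives $|\mathbb E_p\zeta-\mathbb E_q\zeta|\le\sqrt{u(\Lambda^{-2}-1)}$. The same bound holds for $p'$ with $\Lambda'$ in place of $\Lambda$.

Combining the three estimates,
$$\mathrm{KL}(p,q_*)\le-2\log\Lambda'+\sqrt{u(\Lambda^{-2}-1)}+\sqrt{u\big((\Lambda')^{-2}-1\big)}=\mathcal O(u)=\mathcal O(VL/B).\qquad∎$$

## C PROOFS OF SECTION 5

### C.1 Proof of Proposition 7

Assumptions (A2) and (A3) hold with $m=1$, because $\pi\in\mathcal Q$, $\mathbb EU=1$, and $\Theta$ is the whole space. We check (A4).

One step from $q$ gives
$$q_+=\frac{q^{1-\eta}\pi^\eta e^{\eta\xi}}{\Lambda},\qquad\xi=-K(U-1)\mathbf 1_Z,$$
where $\Lambda$ is the normalizing constant. Hence $\mathrm{KL}(q,q_+)=\eta\,\mathrm{KL}(q,\pi)-\eta\,\mathbb E_q\xi+\log\Lambda$. Averaging over $U$ in Definition 1 gives
$$\eta^2\sigma^2_{\eta,N}=\sup_q\mathbb E\log\Lambda .$$
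By the inequalities of Jensen and Hölder,
$$
\begin{aligned}
\mathbb E\log\Lambda&\le\log\int q^{1-\eta}\pi^\eta\,\mathbb E[e^{\eta\xi}]\,d\nu\le\eta\log\int\pi\,\big(\mathbb Ee^{\eta\xi}\big)^{1/\eta}d\nu\\
&\le\eta\,\pi(Z)e^K\Big[\big(\mathbb Ee^{-\eta KU}\big)^{1/\eta}-e^{-K}\Big].
\end{aligned}\tag{11}
$$
We have $\pi(Z)e^K=a/(1-a+ae^{-K})\le2a$. The bracket vanishes if $K=0$.

For $K>0$, put $z=\eta M/N$. The binomial formula and the inequality $1-e^{-y}\ge y/(1+y)$ for $y\ge0$ give
$$\big(\mathbb Ee^{-\eta KU}\big)^{1/\eta}=\Big(1-\frac{1-e^{-zK}}M\Big)^{N/\eta}\le\exp\Big(-\frac{1-e^{-zK}}z\Big)\le\exp\Big(-\frac1{1/K+z}\Big).$$
The derivative of $s\mapsto e^{-1/s}$ on $(0,\infty)$ is at most $4e^{-2}$. The bracket in (11) is therefore at most $4e^{-2}z$, uniformly in $K$. Since $V\ge2$ and $a\le1/2$, we have $M\le V/(4a)+2\le3V/(4a)$. Thus
$$\sigma^2_{\eta,N}\le\frac{8aM}{e^2N}\le\frac{6V}{e^2N}\le\frac VN .$$

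To prove (4), draw the $B$ observation indices in advance. The informative observation is absent with probability
$$(1-1/M)^B\ge e^{-B/(M-1)}\ge e^{-4aB/V}.$$
Given this event, every answer equals $\theta_0$, so the output has the same law as under $\mathbb P_0$. Finally,
$$\mathrm{KL}(\hat q,\pi)=\mathrm{KL}(\hat q,p_0)+K\hat q(Z)+\log(1-a+ae^{-K})\ge K\hat q(Z)-2a.\qquad∎$$

### C.2 Proof of Proposition 8

*Part 1.* Take $Z=\{1\}$ and $a=\min\{1/2,V/(40B)\}$. By assumption, $\hat q(Z)>0$ almost surely under $\mathbb P_0$. As $K\to\infty$, the right-hand side of (4) tends to $e^{-4aB/V}\ge e^{-1/10}>0.9$.

*Part 2.* Take $a=1/2$. One of the two singletons $Z$ satisfies $\mathbb P_0(\hat q(Z)\ge1/2)\ge1/2$. For $K>4$, inequality (4) shows that the gap exceeds $K/2-2$ with probability at least $e^{-2B/V}/2$. The gap is nonnegative, so its expectation tends to infinity with $K$.

*Part 3.* Take the prior $(1-2a,a,a)$ on $\{0,1,2\}$, with $a=\min\{1/4,V/(40B)\}$. Use the expectation parameters $\omega_i=q(\{i\})$ for $i=1,2$, and let $C=\{\omega:\omega_1+\omega_2\ge a\}$.

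For $Z=\{1\}$ or $Z=\{2\}$, the other of these two points has posterior mass at least $a$, and $Z$ has positive posterior mass. Hence $\omega_*\in\operatorname{int}C$. Since the output lies in $C$, one of the two choices of $Z$ satisfies $\mathbb P_0(\hat q(Z)\ge a/2)\ge1/2$. For $K>2(r+2a)/a$, the right-hand side of (4) is at least $e^{-1/10}/2>0.45$. ∎
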